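# Proximal Linearized Iteratively Reweighted Algorithms near the Critical Proximal Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theory of the proximal linearized iteratively reweighted $\ell_1$ algorithm requires a proximal parameter that exceeds $L/2$ by a fixed margin, where $L$ is the Lipschitz constant of the linearized gradient. We ask how much margin is needed, and show that its critical order at iteration $k$ is $1/k$. For a Kurdyka–Łojasiewicz objective with a smooth concave penalty and positive weights, bounded iterates converge whenever the margins $\mu_k\ge0$ are bounded and $\liminf k\mu_k>L/8$. In the other direction, we give a coercive semialgebraic problem in $\mathbb R^6$ on which convergence fails for suitable margins with $k\mu_k\to\kappa L$, for every $0\le\kappa<1/24$. The objective is a polynomial near the iterates, it decreases strictly, and the steps tend to zero. Nevertheless, the iterates accumulate on a whole circle. With zero margin, this occurs for an open set of starting points. Both results also hold for plain gradient descent.

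**Keywords:** iteratively reweighted algorithm; critical step size; Kurdyka–Łojasiewicz property; nonconvergence

**MSC:** 65K10; 65K05; 90C26

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x):=f(x)+p(x)+h(g(x)),\tag{1}$$

where $\nabla f$ is $L$-Lipschitz, $p$ and the components of $g$ are convex, and $h$ is concave and nondecreasing. A typical instance is least squares with the penalty $\sum_i\log(1+\rho|x_i|)$. Building on [2], Yeo and Kang [1] proposed the proximal linearized iteratively reweighted $\ell_1$ algorithm (PL-IRL1), which linearizes $f$ and $h$ and adds a proximal term with parameter $\alpha$. They proved convergence for a constant $\alpha>L/2$, and then ran the algorithm with $\alpha=L/2+10^{-3}$. This leads to our question: *how much of the margin $\alpha-L/2$ does convergence need?* We allow parameters $\alpha_k=L/2+\mu_k$ with $\mu_k\ge0$.

The proof in [1] uses the Kurdyka–Łojasiewicz (KL) framework [3–5]. There, the margin is the coefficient in the sufficient decrease condition. This coefficient must stay away from zero, even in the variable-parameter theory of [6]. Exact complexity bounds for gradient descent are likewise stated for steps below $2/L$ [7]. Descent itself survives at the endpoint, as in the doubled majorization step of de Leeuw and Heiser [8].

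Some margin is needed in general, since for $F(x)=Lx^2/2$ the zero-margin iteration is $x\mapsto-x$. For gradient descent on a convex function with a minimizer, it is enough to damp this oscillation: $\sum_k\mu_k=\infty$ gives convergence for bounded margins, by the Krasnosel'skii–Mann theorem [9]. Other known failures include spirals for nonanalytic functions [3,10] and periodic orbits of momentum methods or of large steps [11,12]. One might therefore expect a semialgebraic problem to be harmless once the oscillation dies out.

We show that this expectation is false, and we determine the order of margin that restores convergence.

- Under Assumption 1 below, $\liminf k\mu_k>L/8$ gives convergence for every KL objective, whatever its desingularizing function (Theorem 2). The iterates may have infinite length. The proof applies the KL inequality near the midpoints of the steps.
- Bounded PL-IRL1 sequences for the two $\ell_1$ models of [1] converge with no margin at all, because their penalties are locally strongly concave (Proposition 4).
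- For a penalty that is only strictly concave, the iterates can spiral toward a circle. This happens with zero margin, and also with suitable nonsummable margins $\mu_k\sim\kappa L/k$ for any $0<\kappa<1/24$ (Theorem 3).

To our knowledge, Theorems 2 and 3 are new even for gradient descent. The auxiliary function that controls the spiral is modelled on the conserved quantity in the self-stabilization analysis of Damian, Nichani and Lee [13]. In their setting the curvature crosses the stability threshold. In ours it never does.

Section 2 recalls the tools and the algorithm. Section 3 proves convergence for vanishing margins. Section 4 contains the examples, and Section 5 concludes.

## 2. Background

### 2.1. Mathematical Preliminary

We write $\partial$ for the limiting subdifferential. For a differentiable convex function $\chi$, put
$$D_\chi(y,x)=\chi(y)-\chi(x)-\langle\nabla\chi(x),y-x\rangle .$$
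If $\nabla\chi$ is $\Lambda$-Lipschitz, the descent lemma applied to the nonnegative function $D_\chi(\cdot,x)$ gives

$$\|\nabla\chi(y)-\nabla\chi(x)\|^2\le2\Lambda D_\chi(y,x),\qquad D_\chi(y',x)\le2D_\chi(y,x)+\Lambda\|y'-y\|^2.\tag{2}$$

**Definition 1.** A *desingularizing function* is a continuous concave function $\phi:[0,\varepsilon)\to[0,\infty)$ with $\phi(0)=0$ that is $C^1$ with $\phi'>0$ on $(0,\varepsilon)$. A proper lower semicontinuous (l.s.c.) function $F$ is a *KL function* if each $\bar x\in\operatorname{dom}\partial F$ admits such a $\phi$ with

$$\phi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1\tag{3}$$

for all $x$ near $\bar x$ satisfying $F(\bar x)<F(x)<F(\bar x)+\varepsilon$.

Proper l.s.c. functions definable in an o-minimal structure are KL functions [14]. We use two standard results.

**Theorem 1.** *Let $F$ be a KL function.*

1. *([5], Lemma 6) If $F$ is constant on a compact set $\Omega\subset\operatorname{dom}\partial F$, then a single $\phi$ and $\varepsilon$ serve in (3) on a neighborhood of $\Omega$.*
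2. *([4], Theorem 2.9) Suppose that $F(x^k)-F(x^{k+1})\ge a\|x^{k+1}-x^k\|^2$ and $\operatorname{dist}(0,\partial F(x^{k+1}))\le b\|x^{k+1}-x^k\|$ for constants $a,b>0$. If $(x^k,F(x^k))\to(\bar x,F(\bar x))$ along a subsequence, then $\{x^k\}$ has finite length and converges to the critical point $\bar x$.*

### 2.2. Proximal Linearized Iteratively Reweighted $\ell_1$ Algorithm

Put $w(x)=\nabla h(g(x))$ and $\Phi_w=p+\langle w,g\rangle$. PL-IRL1 is the iteration $x^{k+1}=T_{\alpha_k}(x^k)$, where

$$T_\alpha(x)=\arg\min_y\Big\{\langle\nabla f(x),y-x\rangle+\Phi_{w(x)}(y)+\frac\alpha2\|y-x\|^2\Big\}.$$

The optimality condition for $x^+=T_\alpha(x)$ is

$$\xi:=-\nabla f(x)-\alpha(x^+-x)\in\partial\Phi_{w(x)}(x^+).\tag{4}$$

**Assumption 1.**

- $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient, $L>0$, and $p$ is proper, l.s.c. and convex.
- Each $g_i:\mathbb R^n\to\mathbb R$ is convex. The function $h:\mathbb R^m\to\mathbb R$ is concave and coordinatewise nondecreasing, with a Lipschitz gradient.
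- For each $i$, either $g_i$ is affine or $w_i(x)>0$ for all $x$.
- $x^0\in\operatorname{dom}p$, the margins $\mu_k=\alpha_k-L/2$ are nonnegative and bounded, and $\{x^k\}$ is bounded.

Separable penalties given on $[0,\infty)$ are extended affinely to the left. The iterates are automatically bounded when $F$ is coercive, by Proposition 1. We do not assume that $f$ is convex, so the choice $g=h=0$ includes the proximal gradient method and gradient descent.

**Lemma 1** (relative error and continuity). *Let the data satisfy Assumption 1. Let $x$ range over a bounded set and $\alpha$ over a bounded subset of $[L/2,\infty)$. Then the points $x^+=T_\alpha(x)$ form a bounded set, and*
$$\operatorname{dist}(0,\partial F(x^+))\le C\|x^+-x\|.$$
*If a sequence of such points $x^+$ converges to $\bar x$, then $F(x^+)\to F(\bar x)$.*

**Proof.** The functions $p$ and $g_i$ have affine minorants. Comparing the values of the subproblem at $x^+$ and at $x^0$ therefore bounds $x^+$.

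By the sum rule, $\xi=\xi_p+\sum_iw_i(x)\gamma_i$ with $\xi_p\in\partial p(x^+)$ and $\gamma_i\in\partial g_i(x^+)$. The $\gamma_i$ are bounded, and hence so is $\xi_p$. The function $h\circ g-\langle w(x^+),g\rangle$ has derivative zero at $x^+$. Thus $\partial F(x^+)$ contains

$$\nabla f(x^+)-\nabla f(x)-\alpha(x^+-x)+\sum_i(w_i(x^+)-w_i(x))\gamma_i,$$

whose norm is at most $C\|x^+-x\|$. Finally, $p(\bar x)\ge p(x^+)+\langle\xi_p,\bar x-x^+\rangle$ and lower semicontinuity give $p(x^+)\to p(\bar x)$. □

## 3. Vanishing Margins

Assumption 1 holds throughout this section. We write

$$d^k=x^{k+1}-x^k,\qquad\delta_k=F(x^k)-F(x^{k+1}),\qquad\psi=\tfrac L2\|\cdot\|^2-f,$$

and $\xi^k$ for the vector (4) at step $k$. The function $\psi$ is convex with a $2L$-Lipschitz gradient. Constants $C$ may depend on the data and on upper bounds for $\|x^k\|$ and $\mu_k$. They never depend on a lower bound for $\mu_k$.

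### 3.1. Estimates Independent of the Margin

Define
$$R_k(y)=\Phi_{w(x^k)}(y)-\Phi_{w(x^k)}(x^k)-\langle\xi^k,y-x^k\rangle.$$
This convex function vanishes at $x^k$ and is minimized at $x^{k+1}$. The definitions and (4) give, for $y\in\operatorname{dom}p$,

$$\begin{aligned}F(y)-F(x^k)={}&\tfrac L2\|y-x^k\|^2-\alpha_k\langle d^k,y-x^k\rangle+R_k(y)\\&-D_\psi(y,x^k)-D_{-h}(g(y),g(x^k)).\end{aligned}\tag{5}$$

Taking $y=x^{k+1}$ yields the next statement.

**Proposition 1** (decrease identity). *We have $\delta_k=\mu_k\|d^k\|^2+e_f+e_p+e_h$, where*

$$e_f=D_\psi(x^{k+1},x^k),\qquad e_p=-R_k(x^{k+1}),\qquad e_h=D_{-h}(g(x^{k+1}),g(x^k))$$

*are nonnegative.*

The usual analysis discards the last three terms. We exploit them through a perturbation lemma.

**Lemma 2.** *Let $w,w'\ge0$ and $\lambda>0$, and let $y,y'$ lie in a set on which $g$ is $G$-Lipschitz. Suppose that $y$ minimizes $\Phi_w-\langle\xi,\cdot\rangle$ up to an error $\epsilon$, that $\xi'\in\partial\Phi_{w'}(y')$, and that $\xi-\xi'=\lambda(y'-y)+r$. Then*

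$$\|y'-y\|^2\le\frac{2\epsilon}\lambda+\frac{(\|r\|+G\|w-w'\|)^2}{\lambda^2}.$$

**Proof.** Adding the two subgradient inequalities gives
$$\langle\xi-\xi',y'-y\rangle\le\epsilon+\langle w-w',g(y')-g(y)\rangle.$$
Hence $t=\|y'-y\|$ satisfies $\lambda t^2\le\epsilon+(\|r\|+G\|w-w'\|)t$. Young's inequality completes the proof. □

**Proposition 2** (two-step estimate). *We have $\|x^{k+2}-x^k\|^2\le C(\delta_k+\delta_{k+1})$.*

**Proof.** The point $x^k$ minimizes $R_k$ up to the error $e_p\le\delta_k$. By (4),
$$\xi^k-\xi^{k+1}=\tfrac L2(x^{k+2}-x^k)+r,$$
where
$$r=\mu_{k+1}d^{k+1}-\mu_kd^k-\nabla\psi(x^{k+1})+\nabla\psi(x^k).$$
Proposition 1 and (2) give $\|r\|^2\le C(\delta_k+\delta_{k+1})$ and $\|w(x^{k+1})-w(x^k)\|^2\le C\delta_k$. Now apply Lemma 2. □

A small decrease does not show that $x^k$ is nearly critical, since the iterates may oscillate. It does show this for a point close to the midpoint of the step. Put

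$$y^k=\tfrac12(x^k+x^{k+1}),\qquad\hat y^k=T_L(y^k).$$

The algorithm need not compute these points.

**Proposition 3** (midpoint estimates). *We have*

$$\|\hat y^k-y^k\|^2+\operatorname{dist}(0,\partial F(\hat y^k))^2\le C\delta_k,\tag{6}$$

$$0\le F(x^k)-F(\hat y^k)\le\tfrac L8\|d^k\|^2+C\delta_k.\tag{7}$$

**Proof.** Let $\bar g=\frac12(g(x^k)+g(x^{k+1}))$. The vector $\bar g-g(y^k)$ is nonnegative, and its $i$-th entry vanishes when $g_i$ is affine. By convexity of $p$,

$$\langle w(x^k),\bar g-g(y^k)\rangle\le\tfrac12R_k(x^k)+\tfrac12R_k(x^{k+1})-R_k(y^k)\le\tfrac12e_p.$$

For nonaffine $g_i$, positivity and compactness give $w_i(y^k)\le Cw_i(x^k)$. Concavity of $h$ therefore yields

$$\begin{aligned}D_{-h}(g(y^k),g(x^k))&\le D_{-h}(\bar g,g(x^k))+h(\bar g)-h(g(y^k))\\&\le\tfrac12e_h+\langle w(y^k),\bar g-g(y^k)\rangle\le C\delta_k.\end{aligned}\tag{8}$$

Also, $D_\psi(y^k,x^k)\le e_f/2$.

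Since $R_k(y^k)\le0$, the point $y^k$ minimizes $R_k$ up to the error $e_p$. Let $\xi'$ be the vector (4) for the step from $y^k$ to $\hat y^k$. Then
$$\xi^k-\xi'=L(\hat y^k-y^k)+r,\qquad r=-\mu_kd^k-\nabla\psi(y^k)+\nabla\psi(x^k).$$
By (2) and (8), $\|r\|^2+\|w(y^k)-w(x^k)\|^2\le C\delta_k$. Lemmas 1 and 2 now give (6).

Identity (5) at $y^k$ gives $F(y^k)\le F(x^k)$, and Proposition 1 applied to the step $T_L$ gives $F(\hat y^k)\le F(y^k)$. This is the first inequality in (7).

For the second, use (5) at $\hat y^k$. Its first two terms together are at least

$$-\frac{\alpha_k^2}{2L}\|d^k\|^2\ge-\frac L8\|d^k\|^2-C\delta_k.$$

Moreover, $R_k(\hat y^k)\ge-\delta_k$. Both Bregman terms are at most $C\delta_k$ at $y^k$, and hence also at $\hat y^k$, by (2) and (6). □

**Remark 1.** Summing (6) gives $\min_{j<k}\operatorname{dist}(0,\partial F(\hat y^j))=O(k^{-1/2})$, even with zero margin. Thus a stopping test based on $\delta_k$, such as that of [1], certifies $\hat y^k$ uniformly in the margin.

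Positivity of the weights cannot be dropped from this statement. Take $f(x)=(x-\frac12)^2$, $p=0$, $g(x)=|x|$, $h'(t)=(1-t)_+$ for $t\ge0$, and $\alpha=1$. The points $3$ and $-2$ form a cycle whose midpoint is not critical.

### 3.2. Convergence Analysis

The next lemma replaces the usual telescoping argument.

**Lemma 3.** *Let $r_k$ be nonincreasing with limit zero, let $\delta_k=r_k-r_{k+1}$, and let $\beta>1$. Call $k$ slow if $\delta_k<\beta r_k/k$. Suppose that a desingularizing function $\phi$ satisfies $\phi'(r_k)^2\delta_k\ge1$ for all large slow $k$. Then $\sum_k\sqrt{\delta_k}<\infty$ and $kr_k\to0$.*

**Proof.** Put $Y_j=(2^jr_{2^j})^{1/2}$. On the block $2^j\le k<2^{j+1}$ we have $kr_k\le2Y_j^2$, and the Cauchy–Schwarz inequality gives $\sum\sqrt{\delta_k}\le Y_j$. It suffices to prove $\sum_jY_j<\infty$. We consider only large $j$.

If the block has no slow index, then throughout it
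$$r_{k+1}\le(1-\beta/k)r_k\le\big(k/(k+1)\big)^\beta r_k.$$
Hence $Y_{j+1}\le2^{(1-\beta)/2}Y_j$.

Otherwise, choose a slow index $k$ in the block and an integer $i$ with $2^{-i-1}<r_k\le2^{-i}$. Then

$$Y_{j+1}\le2^{(j+1-i)/2},\qquad2^j\le k\le\beta r_k\phi'(r_k)^2\le\beta2^{-i}\phi'(2^{-i-1})^2.$$

Summing a geometric series, we find that the blocks with a given $i$ contribute at most

$$C2^{-i}\phi'(2^{-i-1})\le4C\big(\phi(2^{-i-1})-\phi(2^{-i-2})\big)$$

to $\sum_jY_{j+1}$. These bounds are summable in $i$. Thus $Y_{j+1}\le2^{(1-\beta)/2}Y_j+\epsilon_j$ with $\sum_j\epsilon_j<\infty$, which proves the claim. □

**Theorem 2.** *Let Assumption 1 hold, let $F$ be a KL function, and suppose that*

$$\liminf_{k\to\infty}k\mu_k>L/8.$$

*Then $\{x^k\}$ converges to a critical point of $F$, and $\sum_k\|x^{k+2}-x^k\|<\infty$.*

**Proof.** The values $F(x^k)$ decrease to a finite limit $F_\infty$. Put $r_k=F(x^k)-F_\infty$. Since $\mu_k\|d^k\|^2\le\delta_k$, estimate (7) gives a number $\beta'>1$ such that, for large $k$,

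$$r_k-k\delta_k/\beta'\le F(\hat y^k)-F_\infty\le r_k.$$

Fix $\beta\in(1,\beta')$ and put $\lambda=1-\beta/\beta'$. Every large slow index satisfies

$$0<\lambda r_k\le F(\hat y^k)-F_\infty\le r_k.\tag{9}$$

If there are only finitely many slow indices, Lemma 3 applies at once. Otherwise, let $\Omega$ be the compact set of cluster points of $\hat y^k$ along the slow indices. By Lemma 1, (6) and (9), every point of $\Omega$ is critical and has value $F_\infty$. Theorem 1(1) provides a $\phi$ such that, for large slow $k$,

$$1\le\phi'(F(\hat y^k)-F_\infty)\operatorname{dist}(0,\partial F(\hat y^k))\le C\phi'(\lambda r_k)\sqrt{\delta_k}.$$

So Lemma 3 applies with the function $t\mapsto C\phi(\lambda t)/\lambda$.

In both cases, $\sum_k\sqrt{\delta_k}<\infty$ and $kr_k\to0$. By Proposition 2, $\sum_k\|x^{k+2}-x^k\|<\infty$, so the even and odd subsequences converge. Their limits agree, because
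$$\|d^k\|^2\le\delta_k/\mu_k\le8kr_k/L\to0.$$
The limit is critical by Lemma 1. □

**Remark 2.** For $F(x)=f(x)=Lx^2/2$, $x^0\ne0$ and $\mu_k=\kappa L/(k+1)$ with $1/8<\kappa\le1/4$, the iterates alternate in sign and $|x^k|\asymp k^{-4\kappa}$. Theorem 2 applies, although the sequence has infinite length.

## 4. Examples and Discussion

### 4.1. Models That Need No Margin

**Proposition 4** (hidden margin). *Let Assumption 1 hold and let $F$ be a KL function. Suppose that $f$ is a convex quadratic, that $g_i(x)=|\langle a_i,x\rangle-b_i|$, and that $h$ is strongly concave on bounded subsets of $\mathbb R^m_+$. Suppose also that no $d\ne0$ satisfies $\nabla^2f\,d=Ld$ and $\langle a_i,d\rangle=0$ for all $i$. Then $\{x^k\}$ has finite length and converges to a critical point, even if $\mu_k\equiv0$.*

**Proof.** Let $t_i$ and $t_i^+$ be the values of $\langle a_i,\cdot\rangle-b_i$ at $x^k$ and $x^{k+1}$. Strong concavity gives $\sum_i(|t_i^+|-|t_i|)^2\le Ce_h$. Splitting $\xi^k$ by the sum rule gives
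$$e_p\ge\sum_{i:\,t_it_i^+<0}2w_i(x^k)|t_i|.$$

If $t_it_i^+\ge0$, then $(t_i^+-t_i)^2=(|t_i^+|-|t_i|)^2$. Otherwise, $(t_i^+-t_i)^2\le2(|t_i^+|-|t_i|)^2+8t_i^2$. The $t_i$ are bounded, and the weights involved are bounded away from zero. Hence

$$\sum_i\langle a_i,d^k\rangle^2+\tfrac12\langle d^k,(LI-\nabla^2f)d^k\rangle\le C(e_h+e_p)+e_f\le C\delta_k.$$

The quadratic form on the left is positive definite. Lemma 1 and Theorem 1(2) complete the proof. □

In models (14) and (15) of [1], the variable is $(x,z)$, the concave penalty acts on $x$, and $f=\frac\beta2\|z-Ax+b\|^2$ with $A\ne0$. A direction $(0,d)$ has curvature $\beta$, whereas $L=\beta(1+\|A\|^2)$. Proposition 4 therefore covers every bounded PL-IRL1 sequence for these models.

### 4.2. A Polynomial Counterexample

Identify $\mathbb R^6$ with $\mathbb C^3$, write $x=(z,u,v)$, and define

$$P(z,u,v)=|v|^2+|u|^8-|v|^{10}-(1+|v|^2)\,\ell^2,\qquad\ell=\operatorname{Im}(\bar z\bar uv).\tag{10}$$

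Under gradient descent with step $1$, the variable $v$ nearly changes sign at each iteration. The last term turns the line of $v$ toward that of $zu$, and turns $zu$ away from it. When $|u|\approx|v|$ the two speeds match, and the pursuit lowers $P$ by only $O(\ell^2)$ per step. The term $|u|^8$ shrinks $u$ slowly and keeps the pursuit going.

We first show that $1$ is the critical step. Put $Q=|v|^2+\frac14(|z|^2+|u|^2)$.

**Lemma 4.** *There is a strictly convex semialgebraic function $H:\mathbb R^6\to\mathbb R$ such that $\nabla H$ is $\frac52$-Lipschitz, $\|\nabla H\|\le\frac7{12}$, and $P=Q-H$ on $\{\|x\|\le\frac18\}$.*

**Proof.** Work first on the ball of radius $1/4$. Put $\chi=1+|v|^2\le17/16$ and $G=\chi\ell^2$. Let primes denote derivatives along a unit direction $(z',u',v')$, and let $\sigma^2=|z'|^2+|u'|^2$. Then

$$|\ell|\le\tfrac1{64},\qquad|\ell'|\le\tfrac18,\qquad|\ell''|\le\tfrac14\sigma^2+\tfrac12\sigma|v'|,$$

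$$G''=2\chi\ell'^2+2\chi\ell\ell''+8\ell\ell'\langle v,v'\rangle+2\ell^2|v'|^2.$$

These bounds give $G''\le0.06$. For a lower bound, use

$$8|\ell\ell'\langle v,v'\rangle|\le\ell'^2+\ell^2|v'|^2,\qquad2\chi|\ell\ell''|\le\ell^2|v'|^2+\Big(\frac{\chi^2}4+\frac\chi{128}\Big)\sigma^2.$$

Thus $G''\ge-0.3\sigma^2$. Also, $0\le(|u|^8)''\le0.02\sigma^2$ and $0\le(|v|^{10})''\le0.002$. The function $H_0=Q-P$ therefore satisfies
$$0.18\sigma^2+(|v|^{10})''\le H_0''\le\tfrac23.$$
So $H_0$ is strictly convex on this ball, and $\nabla H_0(0)=0$.

Let $\varrho(x)=(\|x\|-\frac18)_+$ and $H_1=H_0+\frac23\varrho^2$. The gradient of $H_1$ is $2$-Lipschitz on the ball. Define

$$H_2(x)=\min_{\|y\|\le1/4}\big\{H_1(y)+\tfrac1{12}\|x-y\|\big\}.$$

This function is convex, semialgebraic and $\frac1{12}$-Lipschitz. It equals $H_0$ for $\|x\|\le\frac18$, since $\|\nabla H_0\|\le\frac1{12}$ there.

Every minimizer $y$ has $\|y\|\le\frac3{16}$, because the radial derivative of $H_1$ exceeds $\frac1{12}$ beyond that radius. For small $t$, the trial point $y+t$ is therefore admissible, and
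$$H_2(x+t)\le H_2(x)+\langle\nabla H_1(y),t\rangle+\|t\|^2.$$
Hence $\|\cdot\|^2-H_2$ is convex, and $H_2$ has a $2$-Lipschitz gradient.

Finally, put $H=H_2+\frac12(\sqrt{1+\varrho^2}-1)$. The added convex term and its gradient are both $\frac12$-Lipschitz. It is strictly convex on every segment outside the ball of radius $1/8$, so $H$ is strictly convex everywhere. □

**Proposition 5** (spiraling orbits). *Fix $\theta\in[0,4)$ and put $s(x)=\frac12(|u|^2+|v|^2)$. There is a nonempty open set of starting points for which the iteration*

$$x^{k+1}=x^k-\tau_k\nabla P(x^k),\qquad\tau_k=1-\theta s(x^k)^3,$$

*stays in $\{\|x\|<\frac18\}$ and has the following properties:*

1. $k\,s(x^k)^3\to1/(24+6\theta)$.
2. *$|z^k|$ converges to a positive limit.*
3. *The argument of $z^k$ decreases at step $k$ by an amount of exact order $1/k$.*

**Proof.** *Step 1: the exact recursion.* Since $P$ is even in $v$, we may replace $v^k$ by $(-1)^kv^k$. Put
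$$Z=|z|^2,\qquad A=|u|^2,\qquad B=|v|^2,\qquad\Pi=\bar z\bar uv,\qquad q=\ell^2.$$
One step becomes

$$z^+=z-i\eta\bar uv,\qquad u^+=au-i\eta\bar zv,\qquad v^+=bv-i\eta zu,$$

where
$$\eta=2\tau(1+B)\ell,\qquad a=1-8\tau A^3,\qquad b=2\tau-1-\tau(10B^4+2q).$$
Multiplying out gives

$$\begin{aligned}Z^+&=Z+2\eta\ell+\eta^2AB,\\A^+&=a^2A+2a\eta\ell+\eta^2ZB,\\B^+&=b^2B-2b\eta\ell+\eta^2ZA,\\\Pi^+&=ab\Pi+i\eta(abAB+bZB-aZA)+\eta^2(Z+aA-bB)\bar\Pi+i\eta^3\bar\Pi^2.\end{aligned}\tag{11}$$

*Step 2: the region.* Define

$$\begin{aligned}\Gamma&=(1+B)\big(AB+Z(B-A)\big),&E&=\Gamma+(4+\theta)s^3,\\N&=(16-4\theta)Zs^4+(16-4Z-2\theta-4\theta Z)s^5,&K&=(8+20s)Z,\\\omega&=\log(Kq/N),&W&=2E^2/N+e^\omega-1-\omega.\end{aligned}$$

Let $Z_0=1/256$, and let $\mathcal R$ be the set on which

$$Z_0\le Z\le2Z_0,\qquad0<s\le s_0,\qquad\operatorname{Re}\Pi>0,\qquad\ell>0,\qquad W\le1.$$

Here $s_0<1/256$ is sufficiently small, and all implied constants below depend only on $\theta$. The set $\mathcal R$ lies in $\{\|x\|<\frac18\}$.

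On $\mathcal R$ we have $N\asymp s^4$ and $\omega=O(1)$, so $q\asymp s^4$ and $E,\Gamma=O(s^2)$. The definition of $\Gamma$ then gives

$$A=s+\frac{s^2-\Gamma}{2Z}+O(s^3),\qquad B=s-\frac{s^2-\Gamma}{2Z}+O(s^3).\tag{12}$$

In particular, $\operatorname{Re}\Pi=\sqrt{ZAB-q}\asymp s$.

*Step 3: expansions on $\mathcal R$.* Write $\Delta X=X^+-X$. From (11),

$$\begin{aligned}0\le\Delta Z&=O(s^4),\\\Delta A&=-16A^4+4(1+s+Zs)q+O(s^6),\\\Delta B&=-4\theta s^3B-20s^5-4(1+2s-Zs)q+O(s^6),\\\ell^+/\ell&=1+2\Gamma-(8+2\theta)s^3+O(s^4),\end{aligned}\tag{13}$$

and $\operatorname{Re}\Pi^+=(1+O(s^3))\operatorname{Re}\Pi$. Thus $\ell$ and $\operatorname{Re}\Pi$ remain positive. Moreover,

$$\Delta s=-(8+2\theta)s^4+O(s^5),\tag{14}$$

$$\Delta\log N=-(32+8\theta)s^3+O(s^4),\qquad\Delta\log K=O(s^4).\tag{15}$$

Up to errors $O(s^2)$, the partial derivatives of $\Gamma$ with respect to $Z$, $A$ and $B$ are
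$$0,\qquad-Z+(1-Z)s,\qquad Z+(1+Z)s.$$
Combining these with (12) and (13) gives

$$\Delta\Gamma=N-Kq-(32+2\theta)s^3\Gamma+O(s^6).$$

This formula is the reason for the definitions of $N$ and $K$. Together with (13)–(15), it yields

$$\Delta E=N(1-e^\omega)-(32+2\theta)s^3E+O(s^6),\qquad\Delta\omega=4E+O(s^4).\tag{16}$$

*Step 4: orbits remain in $\mathcal R$.* We have $\Delta E=O(s^4)$ and $\Delta\omega=O(s^2)$. Hence (15) and (16) give

$$\begin{aligned}\Delta(2E^2/N)&=4E(1-e^\omega)-(64-8\theta)s^3E^2/N+O(s^4),\\\Delta(e^\omega-1-\omega)&=4E(e^\omega-1)+O(s^4).\end{aligned}$$

The leading terms cancel, and the term containing $E^2/N$ is nonpositive. By (14), there is a constant $C_1$ such that, on $\mathcal R$,

$$0<s^+<s,\qquad\Delta W\le C_1(s-s^+),\qquad0\le\Delta Z\le C_1(s-s^+).\tag{17}$$

Choose $s_1\in(0,s_0]$ with $C_1s_1\le Z_0/2$. Let $\mathcal U$ be the open set on which

$$Z_0<Z<\tfrac32Z_0,\qquad0<s<s_1,\qquad\operatorname{Re}\Pi>0,\qquad\ell>0,\qquad W<\tfrac12.$$

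Summing (17) shows by induction that every orbit starting in $\mathcal U$ remains in $\mathcal R$.

The set $\mathcal U$ is nonempty. Indeed, fix $Z=\frac54Z_0$ and a small $s$. As $B-A$ runs from $-s$ to $s$, the quantity $E$ changes sign, so we can arrange $E=0$. Since $N/K<ZAB$, the phase of $v$ can be chosen so that $\ell=\sqrt{N/K}$ and $\operatorname{Re}\Pi>0$. Then $W=0$.

*Step 5: the rotation.* By (14), $s\to0$ and $\Delta(s^{-3})\to24+6\theta$. This proves the first property. The second holds because $Z$ is nondecreasing and bounded. Finally,

$$\frac{z^+}z=1+\frac{\eta\ell}Z-i\,\frac{\eta\operatorname{Re}\Pi}Z,$$

where $\eta\ell=O(s^4)$ and $\eta\operatorname{Re}\Pi\asymp s^3\asymp1/k$. This proves the third. □

**Theorem 3.** *There is a coercive semialgebraic instance of (1) on $\mathbb R^6$ whose data satisfy Assumption 1, with $f$ a strongly convex quadratic, $L=2$, $p=0$, $g_i(x)=|x_i|$ and $h$ strictly concave, that has the following property. For every $\kappa\in[0,1/24)$, there are a starting point and margins $\mu_k\ge0$ with $k\mu_k\to\kappa L$ such that:*

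1. *the PL-IRL1 iterates stay in a ball on which $F$ is a polynomial;*
2. *$F(x^k)$ decreases strictly and $x^{k+1}-x^k\to0$;*
3. *the cluster points of $\{x^k\}$ form a circle of local minimizers of $F$.*

*For $\kappa=0$, one may take $\mu_k\equiv0$ and any starting point in a nonempty open set. The same conclusions hold for gradient descent with steps $1/(1+\mu_k)$ on a coercive semialgebraic function with a $2$-Lipschitz gradient.*

**Proof.** Let $H$ be given by Lemma 4. The function $Q-H$ is coercive and semialgebraic. Its gradient is $2$-Lipschitz, because $\frac12I\preceq\nabla^2Q\preceq2I$ and $H$ is convex with a $\frac52$-Lipschitz gradient.

Choose $\theta\in[0,4)$ with $\theta/(24+6\theta)=2\kappa$. Take an orbit from Proposition 5 and put $\mu_k=1/\tau_k-1$. Then $k\mu_k\to\kappa L$, and $\mu_k\equiv0$ if $\kappa=0$.

We have $u^k,v^k\to0$. The angular increments of $z^k$ have one sign, tend to zero and are not summable. Hence the steps vanish, and the cluster set is a circle in $\{u=v=0\}$. Its points are local minimizers, since $P$ vanishes on them and is nonnegative on the ball of radius $1/8$.

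For PL-IRL1, let $\mathbf 1$ be the all-ones vector of $\mathbb R^6$ and put

$$f(x)=Q(x-\mathbf 1)-\langle\mathbf 1,x\rangle,\qquad h(y)=\langle\mathbf 1,y\rangle-H(y-\mathbf 1).$$

The function $h$ is strictly concave, and its partial derivatives are at least $5/12$. The objective $F$ is coercive because $h\circ g\ge h(0)$. On the positive orthant, $F(x)=(Q-H)(x-\mathbf 1)$.

The translated orbit $x^k+\mathbf 1$ lies in the open positive orthant. It therefore satisfies (4) with $\alpha_k=1/\tau_k$, and so it is the PL-IRL1 sequence. Consecutive iterates are distinct, so $e_h>0$ in Proposition 1. This gives strict decrease in both formulations. □

**Remark 3.** Averaging does not restore convergence in this example. The even iterates and the midpoints have the same circle of cluster points. The Cesàro means also diverge: since $z^{k+1}-z^k=O(1/k)$, their convergence would force that of $z^k$, by Hardy's Tauberian theorem [15].

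## 5. Conclusions

Under Assumption 1, the margin that guarantees convergence of PL-IRL1 on all KL problems has order $1/k$. The condition $\liminf k\mu_k>L/8$ is sufficient, and $L/8$ cannot be replaced by any constant below $L/24$. In particular, the condition $\sum_k\mu_k=\infty$ from the convex theory is not sufficient for semialgebraic objectives.

We have not determined the best constant in $[L/24,L/8]$. The positive margins in Theorem 3 are chosen together with the starting point, and its penalty is not separable. We leave open whether a separable definable penalty can produce such a spiral.

## References

1. Yeo, J.; Kang, M. Proximal linearized iteratively reweighted algorithms for nonconvex and nonsmooth optimization problem. *Axioms* **2022**, *11*, 201.
2. Ochs, P.; Dosovitskiy, A.; Brox, T.; Pock, T. On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision. *SIAM J. Imaging Sci.* **2015**, *8*, 331–372.
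3. Absil, P.-A.; Mahony, R.; Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **2005**, *16*, 531–547.
4. Attouch, H.; Bolte, J.; Svaiter, B.F. Convergence of descent methods for semi-algebraic and tame problems. *Math. Program.* **2013**, *137*, 91–129.
5. Bolte, J.; Sabach, S.; Teboulle, M. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.* **2014**, *146*, 459–494.
6. Frankel, P.; Garrigos, G.; Peypouquet, J. Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates. *J. Optim. Theory Appl.* **2015**, *165*, 874–900.
7. Rotaru, T.; Glineur, F.; Patrinos, P. Exact worst-case convergence rates of gradient descent: A complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506, 2024.
8. de Leeuw, J.; Heiser, W.J. Multidimensional scaling with restrictions on the configuration. In *Multivariate Analysis V*; North-Holland: Amsterdam, 1980; pp. 501–522.
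9. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer: Cham, 2017.
10. Curry, H.B. The method of steepest descent for non-linear minimization problems. *Q. Appl. Math.* **1944**, *2*, 258–261.
11. Goujaud, B.; Dieuleveut, A.; Taylor, A. Counter-examples in first-order optimization: A constructive approach. arXiv:2303.10503, 2023.
12. Hofmann, T. The map behind the flow: Finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
13. Damian, A.; Nichani, E.; Lee, J.D. Self-stabilization: The implicit bias of gradient descent at the edge of stability. In *Proceedings of the International Conference on Learning Representations*, 2023.
14. Bolte, J.; Daniilidis, A.; Lewis, A.; Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* **2007**, *18*, 556–572.
15. Hardy, G.H. *Divergent Series*; Clarendon Press: Oxford, 1949.
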